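# Eliciting sets of conditional probabilities, including probabilities given null events

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to elicit a set of full conditional probabilities on a countable list of conditional events, using a weighted sum of called-off scores. The set need not be convex, its members need not be countably additive or conglomerable, and the conditioning events may be null. Forecasters compare losses by conditional expected value.

For each bounded, continuous, strictly proper scoring rule we find weights, the same for all lists, with three properties. E-admissibility elicits exactly the forecasts of the target set. Maximality elicits a conditional convex hull of the target set, provided that set is closed. The undominated forecasts are exactly the coherent ones. For Brier score with nonincreasing weights $w_n\le 2^{-n}$, each property holds for all lists if and only if
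$$\sum_n 2^{-n}\log(1/w_n)=\infty .$$
Geometric weights fail for every rule in the class. When conditioning is on each value of a continuous variable, we show that no bounded Borel scoring rule serves all countably additive forecasters, although one serves all disintegrable forecasters.

**Keywords.** elicitation, proper scoring rules, full conditional probability, improper priors, E-admissibility, Maximality

## 1. Introduction

De Finetti [4] offers two operational tests for a collection of probabilities. They are coherent$_1$ if no finite combination of bets at those prices is a sure loss. They are coherent$_2$ if no rival forecasts earn a better Brier score whatever happens. The tests agree, but only the second rewards a forecaster for stating what she believes.

Schervish et al. [15] turn the second test into a method for eliciting an imprecise probability (IP). They score forecasts of countably many events by a sum of strictly proper rules, the $n$th bounded by $2^{-n}$, and they read the forecaster's set of distributions from her set of admissible forecasts. E-admissibility returns the set itself, convex or not, and Maximality returns its closed convex hull. Their paper ends by asking about sets of *conditional* probabilities and distributions.

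There is an obvious candidate method: score a forecast for $A$ given $B$ only if $B$ occurs. This works when every conditioning event has positive probability. In that case, however, conditional probabilities are ratios of unconditional ones and nothing new is needed. The question has content when conditioning events are null, as every bounded set is under a flat prior. There the candidate fails.

**Example 1.1** (A flat prior and the weights $2^{-n}$)**.** A forecaster has a flat prior for a positive quantity $X$. For $n=1,2,\dots$ she is asked for the probability that $X\le 10^{n-1}$ given that $X\le 10^n$. The $n$th answer receives $2^{-n}$ times Brier score, called off if $X>10^n$. Her honest answer is always $0.1$.

Suppose that she always answers $0.5$ instead. The $n$th Brier score falls by $0.56$ if $X\le 10^{n-1}$ and rises by $0.24$ if $10^{n-1}<X\le 10^n$. So if $10^{k-1}<X\le 10^k$ with $k\ge1$, her total loss changes by
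$$0.24\cdot2^{-k}-0.56\sum_{n>k}2^{-n}=-0.32\cdot 2^{-k}.$$
If $X\le1$, it changes by $-0.56$. Lying is strictly better in every state.

One might blame the improper prior and seek conditions on the forecaster. We show instead that the elicitor can remove the problem for all forecasters at once, by choosing the weights.

- Section 2 treats every bounded, continuous, strictly proper rule. With suitable weights, E-admissibility elicits any set of full conditional probabilities on any countable list, Maximality elicits a conditional convex hull of any closed set, and coherence$_1$ agrees with coherence$_2$ (Theorem 2.2).
- Section 3 finds the exact condition on nonincreasing weights $w_n\le2^{-n}$ for Brier score and similar rules (Theorem 3.1). The weights $\exp(-2^n/n)$ work. Weights eventually equal to $\exp(-2^n/n^2)$ do not.
- Section 4 treats conditioning on a continuous variable, where an assumption on the forecaster cannot be avoided.

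For finitely many unconditional forecasts, the equivalence of the two tests was extended beyond Brier score in [10] and [16]. Gilio and Sanfilippo [7] prove it for finitely many conditional forecasts; see also [1]. Kelley [8] studies infinitely many unconditional forecasts and reports Walsh's result that the weights $2^{-n}$ suffice there. Pruss [11] shows that strictly proper rules can fail to exist for finitely additive probabilities on large algebras.

The closest earlier work is that of Schervish et al. [17], on countably many forecasts conditional on the elements of one partition. They show that nonconglomerable forecasts are uniformly dominated when the scoring rules are of similar size, and that a law of total previsions prevents this. In their Example 6, geometric weights remove uniform dominance in one instance. We allow conditioning events to overlap arbitrarily, we assume no law of total previsions, and we exclude even weak dominance. The inadmissibility of rules based on improper priors is a classical subject [3, 6]. The series in our criterion has the form of Brjuno's condition in the theory of small divisors [2], and it arises for a similar reason, from iterating a quadratic inequality.

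## 2. Eliciting a set of conditional probabilities using called-off scores

Let $\mathcal B$ be a $\sigma$-algebra of subsets of $\Omega$. We identify events with their indicators. A *loss* is a bounded measurable function.

A *full conditional probability* $P$ [5] assigns to each nonempty event $C$ a finitely additive probability $P(\cdot\mid C)$, with $P(C\mid C)=1$, such that
$$\mathbf E_P[fB\mid C]=P(B\mid C)\,\mathbf E_P[f\mid B]\qquad(\emptyset\ne B\subseteq C)\tag{2.1}$$
for every loss $f$. We give sets of probabilities the topology of pointwise convergence. The set of all full conditional probabilities is then compact, and each map $P\mapsto \mathbf E_P[f\mid C]$ is continuous.

We use two standard constructions, in the spirit of Rényi [13].

*Layers.* Take a well-ordered family of probabilities, called layers, and append all point masses in some well-ordering. Let $P(\cdot\mid C)$ be the first layer that gives $C$ positive probability, conditioned on $C$. This defines a full conditional probability.

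*Improper distributions.* Let $\mu$ be a nonzero, locally finite Borel measure on $\mathbb R^m$. Say that $P$ *represents* $\mu$ if $P(A\mid C)=\mu(A\cap C)/\mu(C)$ for each bounded $C$ with $\mu(C)>0$. To obtain such a $P$, use the normalized restriction of $\mu$ to $[-N,N]^m$ as a first layer, and take a cluster point as $N\to\infty$.

Unconditional expected loss ignores forecasts given null events. We therefore use the strict preference that conditional probabilities generate, as in Williams [20].

**Definition 2.1.** Loss $f$ is *$P$-preferred* to loss $g$, written $f\prec_P g$, if there is a nonempty event $C$ with $f\le g$ off $C$ and $\mathbf E_P[f-g\mid C]<0$. We call $C$ a *witness*. Loss $f$ *dominates* $g$ if $f\le g$ and $f\neq g$.

Three facts follow from (2.1).

- (F1) If $C$ is a witness for $D\prec_P0$ and $C\subseteq G$, then $\mathbf E_P[D\mid G]\le P(C\mid G)\,\mathbf E_P[D\mid C]\le0$.
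- (F2) The losses $D\prec_P0$ form a convex cone that omits $0$ and contains each nonzero $D\le0$. For a sum, apply (F1) to the union of two witnesses. For a nonzero $D\le 0$, use a witness $\{D\le-\epsilon\}$.
- (F3) If $C$ is a witness for $D\prec_P0$ and $D$ vanishes off $G$, then $C\cap G$ is a witness.

A scoring rule for one event charges $g_1(x)$ for the forecast $x$ if the event occurs, and $g_0(x)$ otherwise. We normalize so that $g_0(0)=g_1(1)=0$.

**Theorem 2.1** (Special case of Theorem 4.2 in [14])**.** *The bounded, continuous, strictly proper scoring rules are those of the form*
$$g_0(x)=\int_0^x t\,\lambda(dt),\qquad g_1(x)=\int_x^1(1-t)\,\lambda(dt),$$
*where $\lambda$ is a finite, atomless measure on $[0,1]$ that is positive on each nondegenerate interval.*

Fix such a rule, and write $\Lambda(x)=\lambda([0,x])$. For Brier score, $\lambda$ has density $2$.

A *list* is a sequence of pairs of events $A_n\subseteq B_n$ with $B_n\neq\emptyset$. A *forecast* is a point $q\in[0,1]^{\mathbb N}$. The *honest* forecast of $P$ is $p(P)=(P(A_n\mid B_n))_{n\ge1}$. *Weights* always satisfy
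$$w_1\ge w_2\ge\dots,\qquad 0<w_n\le2^{-n}.$$
The score of $q$ is the loss
$$\mathbf S(q)=\sum_{n=1}^\infty w_nB_n\,g_{A_n}(q_n).$$
The map $\mathbf S$ is continuous from the product topology to the supremum norm. We say that one forecast is preferred to, or dominates, another when its score does.

Given a forecast $q$ and a rival $r$, define the oriented integrals
$$\sigma_n=w_n\int_{q_n}^{r_n}\lambda(dt),\qquad v_n=w_n\int_{q_n}^{r_n}(t-q_n)\,\lambda(dt),$$
and put $u_n=|\sigma_n|$. Since $g_i(r_n)-g_i(q_n)=\int_{q_n}^{r_n}(t-i)\lambda(dt)$, we have
$$\mathbf S(r)-\mathbf S(q)=\sum_nD_n,\qquad D_n=B_n\big[v_n-\sigma_n(A_n-q_n)\big].\tag{2.2}$$
Thus changing the $n$th answer amounts to placing a called-off bet at price $q_n$ with *stake* $u_n$, and paying a *premium* $v_n$ to do so. Note that
$$|D_n|\le u_n\le w_n\Lambda(1),\qquad 0\le v_n\le|r_n-q_n|\,u_n,\tag{2.3}$$
and that $v_n>0$ exactly when $r_n\ne q_n$.

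In Example 1.1, the winnings from later bets pay the premiums on earlier ones, without end. The next condition rules this out. It mentions neither the list nor the forecaster.

**Definition 2.2.** The weights are *adequate* for the scoring rule if, for all forecasts $q\neq r$ and all $\eta>0$, there is a finite nonempty set $I$ of indices with
$$\sum_{n\notin I}u_n<\min\Big\{\eta,\ \min_{n\in I}v_n\Big\}.\tag{2.4}$$

**Lemma 2.1.** *(a) Every bounded, continuous, strictly proper rule has adequate weights.*

*(b) If $\lambda$ has a bounded density and $\sum_n2^{-n}\log(1/w_n)=\infty$, then the weights are adequate.*

*Proof.* See Appendix A. □

Let $\mathcal P$ be a nonempty set of full conditional probabilities. We consider the three decision rules used in [15]; see [9] and [19] for the first two.

**Definition 2.3.**
- $q$ is *E-admissible* if, for some $P\in\mathcal P$, no forecast is $P$-preferred to $q$.
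- $q$ is *M-admissible*, or maximal, if no one forecast is $P$-preferred to $q$ for every $P\in\mathcal P$.
- $q$ is *Γ-Maximin* if it minimizes $\sup_{P\in\mathcal P}\mathbf E_P[\mathbf S(q)\mid\Omega]$.

Denote these sets of forecasts by $\mathcal F^E_{\mathcal P}$, $\mathcal F^M_{\mathcal P}$ and $\mathcal F^\Gamma_{\mathcal P}$.

The relation $\prec_P$ is only a partial order. Appendix B shows that, with adequate weights, $\mathcal F^E_{\mathcal P}$ is unchanged if E-admissibility is defined through optimality in complete orderings. It also shows that no scoring rule can make honesty $P$-preferred to every lie, for every $P$ and every list.

Next we define the hull that Maximality elicits. For a finite nonempty set $I$ of indices, let $C_I=\bigcup_{n\in I}B_n$. Let $K_I$ be the closed convex hull of $\{P(\cdot\mid C_I):P\in\mathcal P\}$, a compact set of finitely additive probabilities.

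**Definition 2.4.** A forecast $q$ is *supported on $I$* if some $\rho\in K_I$ satisfies $\rho(A_n)=q_n\rho(B_n)$ for all $n\in I$. The *conditional hull* $\mathcal H(\mathcal P)$ is the set of forecasts that are supported on every finite nonempty $I$.

The forecasts supported on $I$ form a closed set, because $K_I$ is compact. By separation in $\mathbb R^I$, $q$ fails to be supported on $I$ exactly when there are reals $\beta_n$ with
$$\inf_{P\in\mathcal P}\mathbf E_P\Big[\sum_{n\in I}\beta_nB_n(A_n-q_n)\,\Big|\,C_I\Big]>0.\tag{2.5}$$
Three special cases explain the definition.

1. The hull $\mathcal H(\mathcal P)$ contains $p(P)$ for each $P\in\mathcal P$, and $\mathcal H(\{P\})=\{p(P)\}$.
2. Suppose that $\inf_{P\in\mathcal P}P(B_n\mid\Omega)>0$ for each $n$. Let $K$ be the closed convex hull of the unconditional probabilities. Conditioning on $C_I$ maps $K$ onto $K_I$. By compactness of $K$, $\mathcal H(\mathcal P)$ then consists of the forecasts $(\rho(A_n)/\rho(B_n))_n$ with $\rho\in K$.
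3. Suppose that $\mathcal P$ is *vacuous*, that is, it contains all full conditional probabilities. Then (2.5) says that a finite combination of called-off bets gains throughout the event that not all of them are called off. So $\mathcal H(\mathcal P)$ is the set of forecasts that are coherent$_1$ in the sense of [12] and [20]. We call these *coherent*.

**Theorem 2.2.** *Fix a bounded, continuous, strictly proper rule and adequate weights. The following hold for every list and every nonempty set $\mathcal P$ of full conditional probabilities.*

*(i) $\mathcal F^E_{\mathcal P}=\{p(P):P\in\mathcal P\}$.*

*(ii) $\mathcal F^M_{\mathcal P}\subseteq\mathcal H(\mathcal P)$, with equality if $\mathcal P$ is closed.*

*(iii) $\mathcal F^\Gamma_{\mathcal P}$ contains a member of $\mathcal H(\mathcal P)$, hence a coherent forecast.*

*(iv) A forecast is coherent if and only if it is undominated. Each incoherent forecast is dominated by a coherent one.*

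The proof uses three lemmas. Only the last requires adequate weights.

**Lemma 2.2.** *If $q$ is not supported on $I$, then some $r$ that agrees with $q$ off $I$ satisfies*
$$\sup_{P\in\mathcal P}\mathbf E_P[\mathbf S(r)-\mathbf S(q)\mid C_I]<0 .$$
*In particular, $C_I$ is a witness for $\mathbf S(r)\prec_P\mathbf S(q)$ for every $P\in\mathcal P$.*

*Proof.* Take $\beta$ as in (2.5), and let $\delta>0$ be the infimum there. If $\beta_n>0$ and $q_n=1$, or if $\beta_n<0$ and $q_n=0$, then the $n$th bet is nowhere positive. Replacing such a $\beta_n$ by $0$ does not lower the infimum.

The function $\Lambda$ is continuous and strictly increasing. So, for small $\tau>0$, we can choose $r_n$ with $\sigma_n=\tau\beta_n$ for each $n\in I$, and $r_n\to q_n$ as $\tau\to0$. By (2.3), $\sum_{n\in I}v_n=o(\tau)$. By (2.2), the supremum is at most $o(\tau)-\tau\delta$, which is negative for small $\tau$. □

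The next proof recurses on null conditioning events, a device from the finite theory [7].

**Lemma 2.3.** *For each $q$ there is $r\in\mathcal H(\mathcal P)$ with $\mathbf E_P[\mathbf S(r)-\mathbf S(q)\mid\Omega]\le0$ for all $P\in\mathcal P$.*

*Proof.* We first prove a finite version, by induction on the size of a finite nonempty set $J$. For each $q$ there is an $r$ that agrees with $q$ off $J$, is supported on every nonempty $I\subseteq J$, and satisfies $\mathbf E_P[\mathbf S(r)-\mathbf S(q)\mid C_J]\le0$ for all $P\in\mathcal P$.

Among the forecasts that agree with $q$ off $J$, choose $r^0$ to minimize the continuous function
$$r\mapsto\sup_{P\in\mathcal P}\mathbf E_P[\mathbf S(r)-\mathbf S(q)\mid C_J].$$
The minimum is at most $0$. By Lemma 2.2, $r^0$ is supported on $J$, say by $\rho\in K_J$.

The set $J'=\{n\in J:\rho(B_n)=0\}$ is a proper subset of $J$. If it is empty, put $r=r^0$. Otherwise obtain $r$ by applying the inductive hypothesis to $r^0$ and $J'$. Since $\mathbf S(r)-\mathbf S(r^0)$ vanishes off $C_{J'}$, (2.1) gives the required inequality. The equations $\rho(A_n)=r_n\rho(B_n)$ still hold for all $n\in J$.

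It remains to show that $r$ is supported on each $I\subseteq J$ that is not contained in $J'$. For such an $I$ we have $\rho(C_I)>0$. By (2.1), a finite mixture of the $P(\cdot\mid C_J)$ that gives $C_I$ positive probability becomes a mixture of the $P(\cdot\mid C_I)$ when conditioned on $C_I$. Passing to limits gives $\rho(\cdot\mid C_I)\in K_I$, and this probability supports $r$ on $I$.

Now apply the finite version with $J=\{1,\dots,N\}$ to obtain $r^N$. By (2.1), $\mathbf E_P[\mathbf S(r^N)-\mathbf S(q)\mid\Omega]\le0$ for all $P\in\mathcal P$. Any cluster point of $(r^N)$ has the stated properties. □

**Lemma 2.4.** *Assume that the weights are adequate. Let $q\in\mathcal H(\mathcal P)$, let $D=\mathbf S(r)-\mathbf S(q)$, and let $\eta>0$. It is impossible that each $P\in\mathcal P$ has a witness $C$ for $D\prec_P0$ with $\mathbf E_P[D\mid C]\le-\eta$.*

*Proof.* Suppose otherwise. Then $r\neq q$. Choose $I$ as in (2.4), and put
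$$T=\sum_{n\notin I}u_n,\qquad D_I=\sum_{n\in I}D_n.$$
The loss $D_I$ vanishes off $C_I$, and $D_I\le D+T$ by (2.3).

Fix $P\in\mathcal P$ and its witness $C$. Let $G=C\cup C_I$ and $\alpha=P(C_I\mid G)$, so that $P(C\mid G)\ge1-\alpha$. By (2.1) and (F1),
$$\alpha\,\mathbf E_P[D_I\mid C_I]=\mathbf E_P[D_I\mid G]\le T-\eta(1-\alpha)=\alpha T-(\eta-T)(1-\alpha).$$
Since $T<\eta$, this excludes $\alpha=0$, and it gives $\mathbf E_P[D_I\mid C_I]\le T$.

This holds for all $P\in\mathcal P$, so $\mathbf E_\rho[D_I]\le T$ for all $\rho\in K_I$. But if $\rho$ supports $q$ on $I$, then the bets in $D_I$ have expectation zero. Because $\rho(C_I)=1$,
$$\mathbf E_\rho[D_I]=\sum_{n\in I}v_n\rho(B_n)\ge\min_{n\in I}v_n>T,$$
a contradiction. □

*Proof of Theorem 2.2.* (i) Apply the lemmas to a singleton $\{P\}$. By Lemma 2.4, no forecast is $P$-preferred to $p(P)$. By Lemma 2.2, some forecast is $P$-preferred to each $q\neq p(P)$. Now take the union over $P\in\mathcal P$.

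(ii) The inclusion follows from Lemma 2.2. Let $\mathcal P$ be closed, hence compact, and let $q\in\mathcal H(\mathcal P)$. Suppose that $D=\mathbf S(r)-\mathbf S(q)\prec_P0$ for all $P\in\mathcal P$. Consider the open sets
$$\{P:\mathbf E_P[D\mid C]<-1/j\},$$
where $j\ge1$ and $C$ is a nonempty event off which $D\le0$. They cover $\mathcal P$. A finite subcover supplies an $\eta$ that contradicts Lemma 2.4.

(iii) A Γ-Maximin forecast exists by continuity and compactness. Apply Lemma 2.3 to it.

(iv) Let $\mathcal P$ be vacuous, and so closed. A coherent forecast is M-admissible by (ii), hence undominated by (F2). Now let $q$ be incoherent. Any point mass can serve as the first layer of a member of $\mathcal P$. Therefore Lemma 2.2 gives an $r'$ that dominates $q$, and Lemma 2.3 gives a coherent $r$ with $\mathbf S(r)\le\mathbf S(r')$ in every state. □

**Remark.** Finite sets of experts are closed. Closedness can also be dropped from (ii) in two situations.

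First, suppose that each $B_n$ has positive lower probability. If $q\in\mathcal H(\mathcal P)$, let $\rho\in K$ generate $q$ as in special case 2. For a rival $r$ that every $P\in\mathcal P$ prefers, (F1) gives $\mathbf E_\rho[\mathbf S(r)-\mathbf S(q)]\le0$. But this expectation equals $\sum_n v_n\rho(B_n)>0$.

Second, suppose that Maximality rejects $q$ only when some rival has a single witness $C$ with $\sup_{P}\mathbf E_P[D\mid C]<0$, as in the theory of conditional lower previsions. By Lemmas 2.2 and 2.4, this version elicits $\mathcal H(\mathcal P)$ for every $\mathcal P$.

**Example 2.1** (Some condition is needed in (ii))**.** Let $\Omega=\mathbb N\times\{0,1\}$, $B_n=\{n\}\times\{0,1\}$ and $A_n=\{(n,1)\}$. Let $P_j$ have as its first layer the point mass at $(j,1)$, followed by the point masses at the states $(n,0)$. Put $\mathcal P=\{P_1,P_2,\dots\}$. Then $p(P_j)\to(0,0,\dots)$, so this limit belongs to $\mathcal H(\mathcal P)$. Yet every $P_j$ prefers $(1,1,\dots)$ to it.

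**Example 2.2** (A set of proper or improper distributions)**.** In $\mathbb R^m$, list all pairs $A\subseteq B$ of nonempty, bounded, half-open boxes with rational corners. If $P$ represents $\mu$, then $p(P)$ determines $\mu$ up to a positive factor. Indeed, a box $B$ has $\mu(B)>0$ exactly when $P(B\mid B')>0$ for all boxes $B'\supseteq B$. In that case
$$\mu(A)/\mu(B)=P(A\mid B')/P(B\mid B')$$
for any box $B'$ that contains both $A$ and $B$.

So one bounded scoring rule, such as Brier score with weights $\exp(-2^n)$, identifies through E-admissibility an arbitrary set of nonzero, locally finite measures, each up to scale.

## 3. How fast the weights must decrease

We now show that the rapid decay in Lemma 2.1 is necessary. Subsection 3.1 gives the exact condition for Brier score and similar rules. Subsection 3.2 considers other rules, including rules that are not sums. Both use the following sequence of stakes.

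**Lemma 3.1.** *Let $1\ge a_1\ge a_2\ge\dots>0$ with $\sum_k2^{-k}\log(1/a_k)<\infty$. Then there are numbers $x_k$ with $0<x_k\le a_k$ and $x_{k+1}=x_k^2/a_k$.*

*Proof.* Put $x_k=\prod_{j\ge0}a_{k+j}^{\,2^{-j-1}}$. Convergence of the series makes $x_k$ positive. The exponents sum to $1$, so $x_k\le a_k$. Finally, $x_k^2=a_kx_{k+1}$. □

### 3.1. The exact condition for Brier score

**Theorem 3.1.** *Suppose that $\lambda$ has a density with values in $[c,L]$, where $0<c\le L<\infty$. For nonincreasing weights $0<w_n\le2^{-n}$, the following are equivalent.*

*(a) $\sum_n2^{-n}\log(1/w_n)=\infty$.*

*(b) For every list and every $\mathcal P$, $\mathcal F^E_{\mathcal P}=\{p(P):P\in\mathcal P\}$.*

*(c) For every list and every closed $\mathcal P$, $\mathcal F^M_{\mathcal P}=\mathcal H(\mathcal P)$.*

*(d) For every list, the coherent forecasts are exactly the undominated ones.*

*If (a) fails, there is a list of values of conditional cdf's on $(0,\infty)$ for which the honest forecast of a flat prior is strictly dominated in every state. For that prior, no forecast is E-admissible or M-admissible.*

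*Proof.* Lemma 2.1(b) and Theorem 2.2 show that (a) implies (b), (c) and (d).

Suppose that (a) fails. Apply Lemma 3.1 with $a_k=cw_k/(4L)$, and put $d_k=x_k/w_k\le1/4$. Define $t_0=1$ and $t_n=t_{n-1}/d_n$, so that $t_n\to\infty$. On $\Omega=(0,\infty)$, let
$$B_n=(0,t_n],\qquad A_n=(0,t_{n-1}].$$
If $P$ represents Lebesgue measure, then $p(P)=(d_n)$. Consider the rival $r=(2d_n)$. On $B_n\setminus A_n$,
$$D_n=w_n\int_{d_n}^{2d_n}t\,\lambda(dt)\le2Lw_nd_n^2=\frac{2Lx_n^2}{w_n}=\frac c2\,x_{n+1}.$$
On $A_n$,
$$D_n=-w_n\int_{d_n}^{2d_n}(1-t)\,\lambda(dt)\le-\frac c2\,x_n.$$

In a state belonging to $(t_{k-1},t_k]$, we have $D_n=0$ for $n<k$. Also $D_k+D_{k+1}\le0$, and $D_n<0$ for $n>k+1$. In a state belonging to $(0,1]$, every $D_n$ is negative. Hence $\mathbf S(r)<\mathbf S(p(P))$ everywhere.

Since $p(P)$ is coherent, (d) fails. With $\mathcal P=\{P\}$, Lemma 2.2 makes every other forecast inadmissible as well. So (b) and (c) fail. □

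### 3.2. Other scoring rules

A different rule for single events does not avoid doubly exponential decay.

**Proposition 3.1.** *Fix any bounded, continuous, strictly proper rule, and weights with*
$$\sum_n2^{-n/2}\log(1/w_n)<\infty.$$
*Then there are a list and a full conditional probability whose honest forecast is strictly dominated in every state. In particular, this applies to all geometric weights.*

*Proof.* The inverse of $\Lambda$ is monotone, so it has a finite derivative at some interior point $\Lambda(z)$, with $0<z<1$. Choose $M\ge1$ such that, whenever $|h|\le1/M$, the point $\Lambda^{-1}(\Lambda(z)+h)$ is defined and lies within $M|h|$ of $z$. An answer $z$ with weight $w$ can therefore be moved in either direction with any stake $x\le w/M$. By (2.3), the premium is at most $Mx^2/w$.

Let $\Omega=\{0,1,2,\dots\}$ and $G_k=\{0,\dots,2k\}$. For $k\ge1$, put
$$B_{2k-1}=B_{2k}=G_k,\qquad A_{2k-1}=\{2k\},\qquad A_{2k}=\{2k\}\cup G_{k-1}.$$
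Let $\nu_k$ give probability $z$ to the state $2k$ and $1-z$ to the state $2k-1$. Use the layers $\nu_N,\nu_{N-1},\dots,\nu_1$, in that order, and let $P$ be a cluster point as $N\to\infty$. Then $P(\cdot\mid G_k)=\nu_k$, so every honest answer is $z$.

Apply Lemma 3.1 with $a_k=w_{2k}/(3M)$. Choose a rival $r$ with $\sigma_{2k-1}=-x_k$ and $\sigma_{2k}=x_k$. The combined premium satisfies
$$e_k:=v_{2k-1}+v_{2k}\le 2Mx_k^2/w_{2k}=\tfrac23x_{k+1}.$$
By (2.2), $D_{2k-1}+D_{2k}=e_kG_k-x_kG_{k-1}$. Therefore
$$\mathbf S(r)-\mathbf S(p(P))=-x_1G_0+\sum_{k\ge1}(e_k-x_{k+1})G_k,$$
which is negative in every state. □

Nor is the difficulty caused by adding scores. For a finitely supported probability $\pi$, the *regret* of a forecast is its $\pi$-expected score minus the least $\pi$-expected score of any forecast. The next result covers continuous rules of any form whose incentives are at least those of a weighted Brier score. Its proof adapts the argument behind Stein's necessary condition for admissibility [18].

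**Proposition 3.2.** *Let $\mathbf S$ be the weighted Brier score, with weights that violate Theorem 3.1(a). Take the list and the flat-prior forecast $p$ from the proof of that theorem. Let $\mathbf S'(q,\omega)$ be real-valued and continuous in $q$ for each $\omega$. Suppose that, for every finitely supported $\pi$, the regret of $p$ under $\mathbf S'$ is at least its regret under $\mathbf S$. Then some randomized forecast has a strictly smaller mean $\mathbf S'$-score than $p$ in every state.*

*Proof.* Let $h=\mathbf S(p)-\mathbf S(r)>0$, where $r$ is the rival constructed above. The regret of $p$ under $\mathbf S$ is at least $\mathbf E_\pi[h]$. So, for every finitely supported $\pi$,
$$\min_q\mathbf E_\pi[\mathbf S'(q)-\mathbf S'(p)+h]\le0.$$
Fix a finite set $F$ of states. By the minimax theorem, some Borel probability $\nu$ on $[0,1]^{\mathbb N}$ satisfies
$$\int\mathbf S'(q,\omega)\,\nu(dq)\le\mathbf S'(p,\omega)-h(\omega)\qquad(\omega\in F).$$
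These conditions define weakly closed subsets of the compact set of Borel probabilities on $[0,1]^{\mathbb N}$, and the subsets have the finite intersection property. Hence one $\nu$ works for all states. □

## 4. Eliciting a set of conditional distributions given a continuous variable

Suppose that we want the conditional distribution of $X$ given $Y=y$ for *every* real $y$. There are now uncountably many conditioning events. We show that the method of [15] succeeds for disintegrable forecasters, and that no method succeeds for all forecasters.

Let $\Omega=\mathbb R\times\mathbb R^m$, with its Borel sets and coordinates $(Y,X)$. A forecast is a Markov kernel $\kappa=(\kappa_y)$. Enumerate $\mathbb Q^m$ as $z_1,z_2,\dots$. For a distribution $\nu$ on $\mathbb R^m$ with cdf $F_\nu$, put
$$S_0(\nu,x)=\sum_j2^{-j}g_{\{x\le z_j\}}(F_\nu(z_j)).$$
This is the strictly proper cdf score of [15]. We score $\kappa$ by $\mathbf S(\kappa)=S_0(\kappa_Y,X)$.

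Call $P$ *disintegrable* if there is a kernel $\kappa^P$ with the following property. For each nonempty Borel set $T\subseteq\mathbb R$, the probability $P(\cdot\mid Y\in T)$ is countably additive and has $\kappa^P$ as a regular conditional distribution of $X$ given $Y$. In particular, $\kappa^P_y=P(X\in\cdot\mid Y=y)$ for every $y$.

Every countably additive joint distribution, with any chosen version $\kappa$ of its conditional distribution, arises in this way. Use the joint distribution as the first layer, followed by the probabilities $\delta_y\times\kappa_y$.

**Proposition 4.1.** *If every $P\in\mathcal P$ is disintegrable, then the E-admissible kernels are exactly the $\kappa^P$ with $P\in\mathcal P$.*

*Proof.* Fix $P$. If $\kappa_y\ne\kappa^P_y$, then correcting $\kappa$ at $y$ is $P$-preferred, with witness $\{Y=y\}$.

Conversely, let $\kappa\ne\kappa^P$. Put $D=\mathbf S(\kappa)-\mathbf S(\kappa^P)$ and $T=\{y:\kappa_y\ne\kappa^P_y\}$, a nonempty Borel set. Then $D$ vanishes off $\{Y\in T\}$. If $D\prec_P0$, then (F3) and (F1) give $\mathbf E_P[D\mid Y\in T]\le0$. But by disintegrability and strict propriety, this expectation is a countably additive integral over $T$ of a strictly positive function. □

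Without disintegrability, elicitation is impossible even for binary $X$. Let $\Omega=\mathbb R\times\{0,1\}$, and let forecasts be Borel functions $q:\mathbb R\to[0,1]$. Consider the class of those $P$ for which every $P(\cdot\mid C)$ is countably additive and the honest forecast $y\mapsto P(X=1\mid Y=y)$ is Borel.

**Proposition 4.2.** *There is no assignment of bounded Borel losses $\mathbf S'(q)$ to forecasts under which, for every $P$ in this class, the honest forecast is the only E-admissible forecast for $\{P\}$.*

*Proof.* Suppose that there is one. Let $\nu^q_y$ be the probability on $\{Y=y\}$ that gives $X=1$ probability $q(y)$. The layers $\nu_y^q$, in any well-ordering of $\mathbb R$, yield a member of the class with honest forecast $q$. This remains true if we put an atomless, countably additive layer before them.

Placing $y$ first shows that $q$ minimizes the $\nu^q_y$-expected score. In particular, the constant forecast $\mathbf 0$ has the least possible score at each state $(y,0)$, and the constant forecast $\mathbf 1$ has the least possible score at each state $(y,1)$.

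The Borel set $\{\mathbf S'(\mathbf 1)<\mathbf S'(\mathbf 0)\}$ is countable. Otherwise it would carry an atomless, countably additive probability, and using that as a first layer would make the honest forecast $\mathbf 0$ inadmissible. By symmetry, the set where the reverse inequality holds is countable too. So there is a $y$ such that $\mathbf S'(\mathbf 0)$ is the least possible score at both $(y,0)$ and $(y,1)$.

Let $q$ and $q'$ vanish off $y$, with $q(y)=1/3$ and $q'(y)=2/3$. Since $q'$ minimizes the $\nu_y^{q'}$-expected score, it also has the least possible score at both of these states.

Define $P$ by the following layers: the point masses at $(y',0)$ for $y'\neq y$, then those at $(y',1)$ for $y'\ne y$, and then $\nu_y^q$. Define $P'$ in the same way, ending with $\nu_y^{q'}$. Their honest forecasts are $q$ and $q'$. They agree conditionally on every event that is not contained in $\{Y=y\}$.

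Since $q'$ is not honest for $P$, some $r$ is $P$-preferred to $q'$. The witness is not contained in $\{Y=y\}$, because $\mathbf S'(r)\ge\mathbf S'(q')$ there. So it is a witness for $P'$ as well, which contradicts the admissibility of $q'$ for $P'$. □

## 5. Summary, and some open questions

On a countable list, sets of conditional probabilities can be elicited by a single bounded, real-valued score, with no assumption of positivity, countable additivity or conglomerability. E-admissibility recovers the target set's forecasts. Maximality recovers the conditional hull of a closed target set. Neither answer depends on the bounded, continuous, strictly proper rule that is used, provided the weights are adequate for it. For Brier score and nonincreasing weights $w_n\le2^{-n}$, the exact requirement is that $\sum_n2^{-n}\log(1/w_n)$ diverge. For a continuous conditioning variable, the corresponding unrestricted statement is false.

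As in [15], elicitation here means that the set of admissible forecasts identifies the target. One observed choice reveals only one member of that set.

Three questions remain.

1. Proposition 3.1 leaves room for a rule whose weights may decrease somewhat more slowly than those for Brier score. We do not know whether the base $\sqrt2$ in that proposition is attained.
2. We have not treated discontinuous or unbounded rules for single events, nor uncountable families of overlapping conditioning events.
3. Theorem 2.2(iii) gives Γ-Maximin forecasts, all announced in advance, that are coherent with one another. It does not say that the forecaster would repeat them if asked again after learning $B_n$. That is the difficulty displayed in Example 4.1 of [15].

## A. Proof of Lemma 2.1

Suppose that the weights are not adequate, and fix $q\ne r$ and $\eta>0$ for which (2.4) fails for every $I$. We first construct distinct indices $n_0,n_1,\dots$ with $v_{n_0}>v_{n_1}>\dots>0$ and
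$$u_{n_k}\ge\tfrac16\,w_{n_k}^{1/4}\,v_{n_{k-1}}\qquad(k\ge1).\tag{A.1}$$

The set $\{n:v_n>0\}$ is infinite, since otherwise it would satisfy (2.4). Also $v_n\to0$ by (2.3). So we can choose $n_0$ with $0<v_{n_0}\le\eta$.

Given $n_{k-1}$, the set $I=\{n:v_n\ge v_{n_{k-1}}\}$ is finite and nonempty. The failure of (2.4) for this $I$ gives
$$\sum_{n\notin I}u_n\ge v_{n_{k-1}}.$$
Since $\sum_nw_n^{1/4}\le\sum_n2^{-n/4}<6$, some $n_k\notin I$ satisfies (A.1). Then $u_{n_k}>0$, so $0<v_{n_k}<v_{n_{k-1}}$. This completes the construction.

*Proof of (b).* Let the density of $\lambda$ be at most $L$. If an interval with endpoint $x$ has $\lambda$-measure $h$, then the integral of $|t-x|$ over it is at least $h^2/(2L)$. Hence $v_n\ge u_n^2/(2Lw_n)$, and (A.1) gives
$$\log v_{n_k}\ge2\log v_{n_{k-1}}-\log(72L)+\tfrac12\log(1/w_{n_k}).$$
Multiply by $2^{-k}$ and sum over $k=1,\dots,N$. The sum telescopes, leaving
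$$\tfrac12\sum_{k=1}^N2^{-k}\log(1/w_{n_k})\le2^{-N}\log v_{n_N}-\log v_{n_0}+|\log(72L)|.$$
Because $v_{n_N}<v_{n_0}$, the right side is at most $2|\log v_{n_0}|+|\log(72L)|$.

The indices $n_k$ are distinct and the weights are nonincreasing. So for every $j$,
$$\sum_{k\le j}\log(1/w_{n_k})\ge\sum_{k\le j}\log(1/w_k).$$
Summation by parts against the decreasing sequence $2^{-k}$ now gives
$$\sum_{k=1}^N2^{-k}\log(1/w_k)\le\sum_{k=1}^N2^{-k}\log(1/w_{n_k}).$$
The left side is therefore bounded in $N$. Thus weights for which the series diverges are adequate.

*Proof of (a).* For $h>0$, let $\phi(h)$ be the smaller of $1$ and
$$\inf\Big\{\int_x^y(t-x)\,\lambda(dt):\ |\Lambda(y)-\Lambda(x)|\ge h\Big\}.$$
The integral is continuous in $(x,y)$ and positive when $x\ne y$. By compactness, $\phi$ is positive. It is also nondecreasing, and $v_n\ge w_n\phi(u_n/w_n)$ whenever $u_n>0$.

Write $n=n_k$ and $a=v_{n_{k-1}}$. From (A.1) and $w_n\le1$ we get $u_n/w_n\ge a/6$. From (A.1) and $u_n\le w_n\Lambda(1)$ we get $w_n\ge(a/(6\Lambda(1)))^{4/3}$. Therefore
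$$v_{n_k}\ge\Phi(v_{n_{k-1}}),\qquad\text{where}\quad\Phi(a)=\Big(\frac a{6\Lambda(1)}\Big)^{4/3}\phi(a/6).$$
The function $\Phi$ is positive and nondecreasing, and it depends only on $\lambda$. Let $\Phi^k$ be its $k$th iterate.

One of the distinct indices $n_1,\dots,n_k$, say $n_j$, is at least $k$. Hence, for every $k$,
$$\Lambda(1)w_k\ge\Lambda(1)w_{n_j}\ge v_{n_j}\ge v_{n_k}\ge\Phi^k(v_{n_0}).$$
Choose any weights with $\Lambda(1)w_k<\Phi^k(1/k)$ for all $k$. For these, the last display fails as soon as $1/k\le v_{n_0}$. So these weights are adequate. □

## B. Admissibility and optimality

By a *complete ordering* we mean a linear order on losses that is preserved by adding a loss and by multiplying by a positive constant.

**Proposition B.1.** *Assume that the weights are adequate. For each $P$, some complete ordering that extends $\prec_P$ ranks $p(P)$ strictly ahead of every other forecast. No such ordering ranks another forecast best.*

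*Proof.* The second statement follows from Lemma 2.2. For the first, write $p=p(P)$. Consider the convex cone generated by the losses $D\prec_P0$ and the differences $\mathbf S(p)-\mathbf S(r)$ with $r\ne p$. It suffices to show that this cone omits $0$. By Zorn's lemma it then extends to a maximal convex cone that omits $0$, and that cone defines the required ordering.

If the cone contains $0$, then by (F2) there are forecasts $r^1,\dots,r^j$ different from $p$, and positive $\theta_i$ summing to $1$, such that
$$D=\sum_i\theta_i\mathbf S(r^i)-\mathbf S(p)$$
is either zero or $P$-preferred to zero.

Define $\bar r$ by $\Lambda(\bar r_n)=\sum_i\theta_i\Lambda(r^i_n)$. As functions of $\Lambda(x)$, the scores $g_0(x)$ and $g_1(x)$ have derivatives $x$ and $x-1$, so both are strictly convex. Thus $\mathbf S(\bar r)\le\sum_i\theta_i\mathbf S(r^i)$, with strict inequality in some state unless all the $r^i$ coincide.

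By (F2), either $\bar r$ is $P$-preferred to $p$, or $\bar r\neq p$ and $\mathbf S(\bar r)=\mathbf S(p)$. Both alternatives contradict Theorem 2.2(i). □

One cannot ask that honesty win in *every* completion of $\prec_P$. That would require it to be $P$-preferred to every lie.

**Proposition B.2.** *Take the list of Example 2.1, with all subsets of $\Omega$ as events. No assignment of losses $\mathbf S'(q)$ to forecasts satisfies $\mathbf S'(p(P))\prec_P\mathbf S'(r)$ for all $P$ and all $r\ne p(P)$.*

*Proof.* Suppose that one does. Let $\nu^q_n$ be the probability on $B_n$ that gives $A_n$ probability $q_n$. Let $P_q$ have the layers $\nu_1^q,\nu_2^q,\dots$, followed by the point masses in a fixed order.

Suppose that $Z=\{\mathbf S'(r)<\mathbf S'(q)\}$ is infinite for some $q$ and $r$. Before the layers of $P_q$, put a finitely additive probability that is carried by $Z$ and vanishes on finite sets. The resulting $P$ has honest forecast $q$. Any witness $C$ for $\mathbf S'(q)\prec_P\mathbf S'(r)$ must contain $Z$. But then $\mathbf E_P[\mathbf S'(q)-\mathbf S'(r)\mid C]\ge0$, a contradiction. So any two scores differ at only finitely many states.

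Every forecast therefore belongs to one of the sets
$$Q_N=\{q:\mathbf S'(q)=\mathbf S'(\mathbf 0)\text{ off }B_1\cup\dots\cup B_N\}.$$
Two distinct members $q,r$ of $Q_N$ cannot share their first $N$ coordinates. If they did, $P_q$ and $P_r$ would agree conditionally on all subsets of $B_1\cup\dots\cup B_N$. By (F3), each of $\mathbf S'(q)$ and $\mathbf S'(r)$ would then be $P_q$-preferred to the other, contrary to (F2).

Now construct $q$ recursively, starting with $q_1=0$. At most one member of $Q_N$ begins with $q_1,\dots,q_N$. Choose $q_{N+1}$ to differ from the next coordinate of that member, if there is one. The resulting forecast belongs to no $Q_N$, a contradiction. □
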